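# The Conservatism of Diagonal Multipliers: Nearly Sharp Bounds for Lipschitz Certificates and the Structured Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-bounded neural networks, multidimensional Lyapunov inequalities and $\mu$-analysis rest on linear matrix inequalities (LMIs) with one multiplier per nonlinear or uncertain block. We determine how conservative these LMIs are for complex blocks. Consider a feedback layer with $n$ blocks that is $G$-Lipschitz for all $1$-Lipschitz activations. The worst-case factor by which its weights must shrink before the LMI becomes feasible lies, up to constants, between $\min\{\sqrt{n/\log n},\log G\}$ and $\min\{\sqrt n,\log G\log\log G\}$. In particular, the worst-case ratio between the standard upper bound on the complex structured singular value and its true value is $n^{1/2-o(1)}$. The lower bound comes from an explicit 2-D convolutional layer and persists for polynomial multipliers of any fixed degree. The upper bound in $G$ is a dimension-free converse theorem for the LMI.

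## 1 Introduction

Many robustness certificates for neural networks (NNs) replace each activation by a quadratic constraint, weight the constraints by multipliers, and solve an LMI (Fazlyab et al., 2019). Direct parameterizations of such LMIs yield Lipschitz-bounded equilibrium networks (Revay et al., 2020), deep networks (Wang and Manchester, 2023) and, through Roesser models, the convolutional networks of LipKernel (Pauli et al., 2024). Their purpose is to exclude fewer weights than norm constraints do. Certified networks of unrestricted size are now known to be universal (Goujon, 2026; Murari et al., 2026), but this does not say how much the certificate loses on given weights.

For feedback interconnections this is a classical question of robust control. The exact condition is given by the structured singular value $\mu$, and the LMI computes an upper bound $\nu$ (Doyle, 1982). The two agree for at most three complex blocks and can differ for four (Packard and Doyle, 1993), and computing $\mu$ is NP-hard (Toker and Özbay, 1998). Megretski (1993) showed that $\nu/\mu$ grows at most linearly in the number $n$ of blocks. The ratio is small in numerical experience, and Toker and de Jager (1999) asked whether it is bounded. Treil (2000) proved that it is not, by passing to operators on function spaces. To our knowledge, its growth rate has remained open, and no polynomial lower bound was known.

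In this work, we show that the worst-case ratio is $n^{1/2-o(1)}$, and that sum-of-squares refinements of fixed degree, such as those of Parrilo (2000), do not improve the exponent. We also explain why large ratios are not observed. The loss is at most of order $\log G\log\log G$, where $G$ is the true worst-case Lipschitz constant, whatever the number and size of the blocks. This is optimal up to the factor $\log\log G$.

Our example is in the spirit of Treil's approach, and it is a complex counterpart of the skew-symmetric sign matrix used by Rump (1997) for real parameters. The $O(\sqrt n)$ bound is standard Gaussian rounding, cmp. Luo et al. (2007). The converse theorem combines Kiselman's (1978) minimum principle, Maurey's (1974) factorization, Brody's (1978) rescaling and Nevanlinna's estimate of logarithmic derivatives (Hayman, 1964). We prove the versions that we need.

Section 2 states the problem and the main theorem. Section 3 develops the tools, Section 4 proves the main results, and Section 5 gives consequences.

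**Notation:** Vectors $x\in\mathbb C^d$ are split into blocks $x_j\in\mathbb C^{d_j}$, $j=1,\dots,n$, and matrices into block rows $X_j$ or blocks $Q_{jl}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $s\in\mathbb C^n$, let $[s]=\operatorname{blkdiag}(s_jI_{d_j})$ and $E_s=e^{[s]}$. The set $\mathcal B$ consists of all complex $\Delta=\operatorname{blkdiag}(\Delta_1,\dots,\Delta_n)$ with $\|\Delta\|\le1$. By $\langle f\rangle_r$ we mean the average of $f$ over the circle $|t|=r$. Positive and negative parts are denoted by superscripts $\pm$.

## 2 Problem Statement and Equilibrium Layers

We consider the equilibrium layer
$$v=W\sigma(v)+u,\qquad \sigma(v)=(\sigma_1(v_1),\dots,\sigma_n(v_n)),\tag{1}$$
with $W\in\mathbb C^{d\times d}$ and $1$-Lipschitz maps $\sigma_j:\mathbb C^{d_j}\to\mathbb C^{d_j}$. For $d_j=1$, the map $\sigma_j$ acts on two real channels, as MaxMin or a pair of ReLUs does. Let $\mu(W)$ be the largest spectral radius of $W\Delta$ over $\Delta\in\mathcal B$, and let
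$$\Gamma(W)=\max_{\Delta\in\mathcal B}\|(I-W\Delta)^{-1}\|,\qquad \nu(W)=\inf_{s\in\mathbb R^n}\|E_sWE_{-s}\|.$$
We set $\Gamma(W)=\infty$ if some inverse does not exist, which happens exactly when $\mu(W)\ge1$.

**Lemma 1 (Exact condition).** *Equation (1) has a unique solution for all $\sigma$ and $u$ if and only if $\mu(W)<1$. In that case, $\Gamma(W)$ is the least Lipschitz bound for $u\mapsto v$ that is valid for all $\sigma$.*

**Proof.** Linear maps $\sigma=\Delta$ show that the condition is necessary and that no smaller bound is valid. Conversely, for any $v,v'$ there is $\Delta\in\mathcal B$ with $\sigma(v)-\sigma(v')=\Delta(v-v')$. Hence $\Psi(v)=v-W\sigma(v)$ satisfies $\|v-v'\|\le\Gamma(W)\|\Psi(v)-\Psi(v')\|$. So $\Psi$ is injective with closed range. The range is open by invariance of domain, so $\Psi$ is onto. ∎

The multiplier method replaces the exact condition by the LMI
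$$W^*\Lambda W\prec\gamma^2\Lambda,\qquad \Lambda=[\lambda]\succ0,\tag{2}$$
which certifies the layer with weights $W/\gamma$. It is feasible exactly when $\gamma>\nu(W)$, and $\mu\le\nu$. For an $n$-D Roesser model with system matrix $W$ and one state per direction, $\mu(W)<1$ is structural stability and (2) with $\gamma=1$ is the usual Lyapunov inequality, cmp. Anderson et al. (1986).

### 2.1 Problem statement

**Problem 2.** *Determine the worst-case conservatism*
$$\kappa(n,G)=\sup\{\nu(W)\mid W\text{ has }n\text{ blocks of any sizes},\ \mu(W)<1,\ \Gamma(W)\le G\}.$$

By homogeneity, $\kappa(n,\infty)$ is the best constant in $\nu\le\kappa\mu$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, for all $n\ge2$ and $G\in[2,\infty]$, with $\ell=2+\log G$,*
$$c_0\min\Big\{\sqrt{\frac{n}{\log n}},\ \ell\Big\}\ \le\ \kappa(n,G)\ \le\ \min\big\{\sqrt{en},\ C_0\,\ell\log\ell\big\}.$$
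*The lower bound already holds for scalar blocks.*

## 3 Analysis of Diagonal Multipliers

### 3.1 Witnesses of infeasibility

**Lemma 4.** *If $\nu=\nu(W)>0$, there is a matrix $X\ne0$ with $\|(WX)_j\|_F\ge\nu\|X_j\|_F$ for all $j$.*

**Proof.** Otherwise, the compact convex set
$$\{(\operatorname{tr}(WQW^*)_{jj}-\nu^2\operatorname{tr}Q_{jj})_{j=1}^n\mid Q\succeq0,\ \operatorname{tr}Q=1\}$$
misses the nonnegative orthant. Separation gives $\lambda\ge0$ with $W^*[\lambda]W\prec\nu^2[\lambda]$. This forces $\lambda>0$ and solves (2) with $\gamma=\nu$, a contradiction. ∎

**Lemma 5.** $\nu(W)\le\sqrt{en}\,\mu(W)$.

**Proof.** Let $0<\gamma<\nu/\sqrt{en}$. Take $x=X\xi$, with $X$ from Lemma 4 and $\xi$ a standard complex Gaussian vector, and set
$$q_j(x)=\|(Wx)_j\|^2-\gamma^2\|x_j\|^2.\tag{3}$$
If $X_j=0$, then $q_j\ge0$. Otherwise, diagonalizing the Hermitian form gives $q_j=A-B$, where $A$ and $B$ are independent nonnegative combinations of independent exponential variables. Their means satisfy
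$$b\le\gamma^2\|X_j\|_F^2,\qquad a-b\ge(\nu^2-\gamma^2)\|X_j\|_F^2,$$
so $b/a\le\gamma^2/\nu^2$. For $s>0$,
$$\mathbb P(A\le s)\le e\,\mathbb Ee^{-A/s}\le \frac{e}{1+a/s}\le \frac{es}{a}.$$
Thus $\mathbb P(q_j<0)\le eb/a<1/n$, and some $x\ne0$ has $q_j(x)\ge0$ for all $j$. Then $\Delta Wx=\gamma x$ for some $\Delta\in\mathcal B$, so $\mu(W)\ge\gamma$. ∎

### 3.2 A capacity for matrices

For a probability vector $\pi\in\mathbb R^n$, define
$$\operatorname{cap}_\pi(M)=\inf_{s,\tau\in\mathbb R^n}e^{F(M,s,\tau)},\qquad F(M,s,\tau)=\log\|E_sME_\tau\|-\pi^\top(s+\tau).$$
The function $F$ is convex in $(s,\tau)$ by the three-lines theorem. Both $\operatorname{cap}_\pi$ and $\nu$ are upper semicontinuous, being infima of continuous functions, and $\operatorname{cap}_\pi\le\nu$.

**Lemma 6.** *If $\nu(W)>0$, there is $\pi$ with $\operatorname{cap}_\pi(W)=\nu(W)$.*

**Proof.** The function $\varphi(s)=\log\nu(E_sW)$ is a partial infimum of a convex function, hence convex. It satisfies $\min_js_j\le\varphi(s)-\varphi(0)\le\max_js_j$. A subgradient $\pi$ at $0$ therefore obeys $\pi^\top s\le\max_js_j$ for all $s$, so it is a probability vector. Finally,
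$$\|E_sWE_\tau\|\ge\nu(E_{s+\tau}W)\ge e^{\pi^\top(s+\tau)}\nu(W).\qquad∎$$

**Lemma 7 (Submean property).** *If $M(t)$ is holomorphic near the disc $|t|\le r$, then $\log\operatorname{cap}_\pi(M(0))\le\langle\log\operatorname{cap}_\pi(M)\rangle_r$.*

**Proof.** Let $g>\log\operatorname{cap}_\pi(M)$ be a continuous function on the circle. Near each point of the circle, some constant pair $(s,\tau)$ gives $F(M(t),s,\tau)<g(t)$. By convexity, a partition of unity yields continuous $s(t),\tau(t)$ with this property on the whole circle. By uniform approximation, we may take them to be the real parts of vector polynomials $p(t),q(t)$.

The matrix function $e^{-\pi^\top(p+q)}E_pME_q$ is holomorphic, so the logarithm of its norm, $F(M,\operatorname{Re}p,\operatorname{Re}q)$, is subharmonic. Hence $\log\operatorname{cap}_\pi(M(0))\le\langle g\rangle_r$. By upper semicontinuity, the infimum over $g$ gives the claim. ∎

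**Lemma 8 (Test vectors).** *Let $J=\{j\mid\pi_j>0\}$ and $w_j>0$ for $j\in J$. Then*
$$\operatorname{cap}_\pi(M)\le182\max_x\Big(\sum_{j\in J}\pi_j\sqrt{\|(Mx)_j\|/w_j}\Big)^2,$$
*where $\|x_j\|\le w_j$ for $j\in J$ and $x_j=0$ otherwise.*

**Proof.** Letting $s_j,\tau_j\to-\infty$ for $j\notin J$ bounds the capacity by that of the principal submatrix on $J$. The capacity is also invariant under $M\mapsto E_{-s}ME_s$. We may thus assume $\pi>0$ and $w_j=1$. We may assume that no block row of $M$ vanishes, since otherwise the capacity is zero.

Let $\mathcal Q=\{Q\succeq0\mid\operatorname{tr}Q_{jj}\le1\ \forall j\}$ and $g_j(Q)=\operatorname{tr}(MQM^*)_{jj}$. Choose $Q\in\mathcal Q$ maximizing $\sum_j\pi_jg_j(Q)^{1/4}$, with maximum $V$, and write $g_j=g_j(Q)$. Every $g_j$ is positive. Otherwise, passing to $(1-\epsilon)Q+\epsilon I/d$ would gain order $\epsilon^{1/4}$ and lose $O(\epsilon)$. With the probability vector $p_j=\pi_jg_j^{1/4}/V$, first-order optimality reads
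$$\sum_jp_j\,g_j(Q')/g_j\le1\qquad\forall Q'\in\mathcal Q.\tag{4}$$
By semidefinite duality, there is $\lambda\ge0$ with $\sum_j\lambda_j\le1$ and $M^*[(p_j/g_j)_j]M\preceq[\lambda]$. Take $e^{2s_j}=p_j/g_j$ and $e^{-2\tau_j}=\lambda_j+\epsilon$, and let $\epsilon\to0$. The inequality of arithmetic and geometric means gives
$$\operatorname{cap}_\pi(M)^2\le V\prod_j(\lambda_j/\pi_j)^{\pi_j}\prod_jg_j^{3\pi_j/4}\le V^4.\tag{5}$$

Now let $x$ be a circular complex Gaussian vector with covariance $Q$. Write $x=x'+x''$, where $x''$ consists of the blocks of norm above $16$. Any such Gaussian vector $y$ satisfies $\mathbb E\|y\|^4\le2(\mathbb E\|y\|^2)^2$. Therefore $\mathbb E\|x_j''\|^2\le2^{-7}$. Applying (4) to $Q'=2^7\,\mathbb Ex''x''^*$ and using Jensen's inequality, we obtain
$$\sum_jp_jg_j^{-1/4}\,\mathbb E\|(Mx'')_j\|^{1/2}\le2^{-7/4}.$$
For $Y=\|(Mx)_j\|/\sqrt{g_j}$, Hölder's inequality gives $1=\mathbb EY^2\le(\mathbb EY^{1/2})^{4/7}(\mathbb EY^4)^{3/7}$, so $\mathbb EY^{1/2}\ge2^{-3/4}$. Since the square root is subadditive,
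$$\mathbb E\sum_j\pi_j\|(Mx')_j\|^{1/2}\ge(2^{-3/4}-2^{-7/4})V=2^{-7/4}V.$$
The vector $x'/16$ is admissible, so the maximum in the statement is at least $2^{-15/2}V^2$. Combine this with (5) and $2^{15/2}<182$. ∎

### 3.3 Logarithmic derivatives

**Lemma 9.** *Let $f$ be a vector function, holomorphic near $|t|\le1/2$, with $\|f(0)\|=1$. Put $N(r)=\langle\log\|f\|\rangle_r\ge0$ and $T=\langle\log^+\|f\|\rangle_{1/2}$. If $N(2^{-K})\le1$ for an integer $K\ge1$, then*
$$\|f'(0)\|\le3\cdot2^K+13T+6\sum_{k=1}^K2^kN(2^{-k}).$$

**Proof.** For a unit vector $\eta\perp f(0)$, the function $\eta^*f(t)/t$ is holomorphic. Subharmonicity of its log-modulus gives $|\eta^*f'(0)|\le2^Ke^{N(2^{-K})}\le3\cdot2^K$.

It remains to treat $g=f(0)^*f$, for which $g(0)=1$ and $|g|\le\|f\|$. Differentiating the Poisson–Jensen formula at $0$ gives
$$|g'(0)|\le4\big\langle|\log|g||\big\rangle_{1/2}+\sum_a\Big(\frac1{|a|}-4|a|\Big),$$
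where $a$ runs over the zeros of $g$ in $|t|<1/2$. The first term is at most $8T$, because $\langle\log|g|\rangle_{1/2}\ge0$. Jensen's formula gives $\sum_a\log^+(r/|a|)\le N(r)$, which we use in three ranges.

- A zero with $|a|\ge1/4$ contributes $4\sinh\theta\le5\theta$, where $\theta=\log(1/(2|a|))\le\log2$. These zeros contribute at most $5N(1/2)\le5T$.
- For $1\le k\le K$, at most $N(2^{-k})/\log2$ zeros satisfy $2^{-k-2}\le|a|<2^{-k-1}$. They contribute at most $6\cdot2^kN(2^{-k})$.
- No zero has $|a|<2^{-K-2}$, since $N(2^{-K})<\log4$. ∎

## 4 Conservatism of Diagonal Multipliers

### 4.1 A dimension-free converse theorem

**Theorem 10.** *There is an absolute constant $C_0$ such that, for every block structure and every $W$ with $\mu(W)<1$,*
$$\nu(W)\le C_0\,\ell\log\ell,\qquad\ell=2+\log\Gamma(W).$$

The idea is to find a point of $\mathcal B$ where the closed loop still has large capacity, while the blocks of the solution $v$ have small relative derivatives in every direction. Lemma 8 then bounds the capacity by those derivatives.

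**Proof.** Assume $\nu(W)>0$, and write $\Gamma=\Gamma(W)\ge1$ and $R(\Delta)=(I-W\Delta)^{-1}W$. Cauchy's estimate for $t\mapsto(I-tW)^{-1}$ gives $\|W\|\le\Gamma$.

*Step 1: Rescaling.* Let $\Delta_0$ maximize $(1-\|\Delta\|)\nu(R(\Delta))$ on $\mathcal B$. Put $r=(1-\|\Delta_0\|)/2>0$, $W_1=rR(\Delta_0)$ and $\nu_1=\nu(W_1)$. Comparison with $\Delta=0$ gives $\nu_1\ge\nu(W)/2$. The identity
$$I-W(\Delta_0+r\Delta)=(I-W\Delta_0)(I-W_1\Delta)$$
shows that $\Gamma(W_1)\le2\Gamma^2$ and
$$R_1(\Delta):=(I-W_1\Delta)^{-1}W_1=rR(\Delta_0+r\Delta).$$
For $\Delta\in\mathcal B$ we have $1-\|\Delta_0+r\Delta\|\ge r$, so the choice of $\Delta_0$ implies
$$\nu(R_1(\Delta))\le2\nu_1.\tag{6}$$
Set $L=2+\log\Gamma(W_1)\le2\ell$. It suffices to prove $\nu_1=O(L\log L)$.

*Step 2: Choice of a point.* Take $\pi$ from Lemma 6 for $W_1$, with support $J$. Fix $u$ with $\|u_j\|^2=\pi_j$ for all $j$, and define
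$$v(\Delta)=(I-W_1\Delta)^{-1}u,\qquad \psi_j(\Delta)=\log\frac{\|v_j(\Delta)\|}{\sqrt{\pi_j}},\qquad U=\sum_{j\in J}\pi_j\psi_j.$$
By concavity of the logarithm, on $\mathcal B$ we have
$$\sum_{j\in J}\pi_j\psi_j^+\le\tfrac12\sum_{j\in J}\pi_j\log\Big(1+\frac{\|v_j\|^2}{\pi_j}\Big)\le\tfrac12\log(1+\|v\|^2)\le L.\tag{7}$$
Let $\Delta_*$ maximize the upper semicontinuous function
$$\Phi(\Delta)=U(\Delta)+L\log\frac{\operatorname{cap}_\pi(R_1(\Delta))}{\nu_1}-4L\|\Delta\|$$
on $\mathcal B$. We have $\Phi(\Delta_*)\ge\Phi(0)=0$. By (6) and (7), each of the first two terms is at most $L$. Hence
$$\|\Delta_*\|\le\tfrac12,\qquad U(\Delta_*)\ge-L,\qquad\operatorname{cap}_\pi(R_1(\Delta_*))\ge\nu_1/e.\tag{8}$$
In particular, $w_j=\|v_j(\Delta_*)\|$ is positive for $j\in J$, and $\sum_{j\in J}\pi_j\psi_j^-(\Delta_*)\le2L$.

Fix any $\Delta\in\mathcal B$. For $j\in J$, let $f_j(t)=v_j(\Delta_*+t\Delta)/w_j$, and let $N_j,T_j$ be as in Lemma 9. Since $\log^+\|f_j(t)\|\le\psi_j^+(\Delta_*+t\Delta)+\psi_j^-(\Delta_*)$,
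$$\sum_{j\in J}\pi_jT_j\le3L.\tag{9}$$
Next, average $\Phi(\Delta_*+t\Delta)\le\Phi(\Delta_*)$ over $|t|=\delta\le1/2$. By Lemma 7, the average of the capacity term is at least its value at $t=0$. The penalty changes by at most $4L\delta$. Therefore
$$\sum_{j\in J}\pi_jN_j(\delta)\le4L\delta.\tag{10}$$

*Step 3: Bounding the derivatives.* Let $K_0=\lceil\log_2L\rceil\ge1$. Let $J_i$ be the set of $j\in J$ for which $i$ is the least nonnegative integer with $N_j(2^{-K_0-i})\le1$. These sets partition $J$, since $N_j(\delta)\to0$ as $\delta\to0$. By (10) and Markov's inequality, $\sum_{j\in J_i}\pi_j\le8\cdot2^{-i}$, where the case $i=0$ is trivial. Lemma 9 with $K=K_0+i$, together with (9) and (10), yields
$$\sum_{j\in J_i}\pi_j\|f_j'(0)\|\le48L+39L+24L(K_0+i)\le111LK_0(1+i).$$
The Cauchy–Schwarz inequality on each $J_i$ now gives
$$\sum_{j\in J}\pi_j\|f_j'(0)\|^{1/2}\le\sum_{i\ge0}\big(888LK_0(1+i)2^{-i}\big)^{1/2}=(C_1LK_0)^{1/2},\tag{11}$$
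with an absolute constant $C_1$.

*Step 4: Conclusion.* Differentiating $v$ gives $f_j'(0)=(R_1(\Delta_*)x)_j/w_j$, where $x=\Delta v(\Delta_*)$. As $\Delta$ ranges over $\mathcal B$, these vectors $x$ include all test vectors of Lemma 8. Thus (8) and (11) imply $\nu_1/e\le182\,C_1LK_0$. ∎

### 4.2 A convolutional layer with a large gap

Let $m\ge2$ and $n=m^2$. Let $\zeta_1,\dots,\zeta_n\in\mathbb C$ be the points of an $m\times m$ grid with unit spacing, centered at $0$. Define
$$C_{jl}=\frac1{\zeta_j-\zeta_l}\quad(j\ne l),\qquad C_{jj}=0,$$
$$\varepsilon=\frac1{12\sqrt{1+\log m}},\qquad W_m=\varepsilon C,\qquad a_m=\varepsilon m.$$
Thus $W_m$ is the zero-padded 2-D convolution of an $m\times m$ complex image with the kernel $K[t_1,t_2]=\varepsilon/(t_1+\mathrm it_2)$, $K[0,0]=0$. Each pixel is a scalar block with its own multiplier.

**Theorem 11.** *We have $\nu(W_m)\ge a_m$, whereas $\mu(W_m)<1$ and $\Gamma(W_m)\le2m^2e^{48a_m}$.*

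The matrix $C$ discretizes the inverse of the Cauchy–Riemann operator. The proof imitates the classical similarity principle, which removes a potential from that operator by a nonvanishing factor.

**Proof.** *Step 1: No multiplier is effective.* Let $M=E_sCE_{-s}$, and let $\mathbf 1$ be the all-ones vector. Then
$$\zeta^\top M\mathbf 1-\mathbf 1^\top M\zeta=\sum_{j\ne l}e^{s_j-s_l}\ge n(n-1).$$
The left side is at most $2\sqrt n\,\|\zeta\|\|M\|$, and $\|\zeta\|^2=n(n-1)/6$. Hence $\|M\|\ge\sqrt{3(n-1)/2}\ge m$.

*Step 2: A fixed point.* At most $8r$ grid points have maximum-norm distance $r$ from a given one. Consequently,
$$\sum_l|C_{jl}|^2\le8(1+\log m),\qquad\sum_l|C_{jl}|\le8m.\tag{12}$$
Fix $Z=\operatorname{diag}(z)$ with $|z_j|\le\varepsilon$, and fix an index $k$. For $\delta=(\delta_l)_{l\ne k}$ with $|\delta_l|\le2\varepsilon\le1/6$, define
$$h_j(\delta)=C_{jk}+\sum_{l\ne j,k}\frac{\delta_l}{(\zeta_j-\zeta_l)(\zeta_j-\zeta_l+\delta_l)},\qquad j=1,\dots,n.$$
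Since $|\zeta_j-\zeta_l+\delta_l|\ge|\zeta_j-\zeta_l|/2$, (12) gives
$$\varepsilon|h_j(\delta)|\le\varepsilon+32\varepsilon^2(1+\log m)\le\tfrac12.\tag{13}$$
The continuous map $\delta\mapsto(z_j(1-\delta_jh_j(\delta)))_{j\ne k}$ therefore sends the polydisc $|\delta_l|\le2\varepsilon$ into itself. Brouwer's theorem provides $\delta$ with
$$\delta_j=z_j(1-\delta_jh_j),\qquad j\ne k.\tag{14}$$

*Step 3: A column of the inverse.* Define $x$ by the partial fraction expansion
$$Y(t)=\frac1{t-\zeta_k}\prod_{l\ne k}\Big(1+\frac{\delta_l}{t-\zeta_l}\Big)=\sum_{j=1}^n\frac{x_j}{t-\zeta_j}.$$
The Laurent series of $Y$ at $\zeta_j$ has residue $x_j$ and constant term $(Cx)_j$.

For $j\ne k$, write $Y(t)=(1+\delta_j/(t-\zeta_j))Y_j(t)$. The function $Y_j$ is holomorphic and nonzero at $\zeta_j$, with $Y_j'(\zeta_j)=-h_jY_j(\zeta_j)$. Hence
$$x_j=\delta_jY_j(\zeta_j),\qquad(Cx)_j=(1-\delta_jh_j)Y_j(\zeta_j),$$
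and (14) gives $x_j=z_j(Cx)_j$. At $\zeta_k$, write $Y(t)=Y_k(t)/(t-\zeta_k)$. Then $x_k=Y_k(\zeta_k)\ne0$ and $(Cx)_k=Y_k'(\zeta_k)=-h_kx_k$. With the $k$-th unit vector $\mathbf e_k$, we have shown
$$(I-ZC)x=(1+z_kh_k)x_k\,\mathbf e_k.$$
By (13), $|1+z_kh_k|\ge1/2$. As $k$ was arbitrary, $I-ZC$ is invertible.

The product formulas and (12) give $|x_j|\le e^{16\varepsilon m}$ for all $j$. Using $1-y\ge e^{-2y}$ on $[0,1/2]$, they also give $|x_k|\ge e^{-32\varepsilon m}$. Each entry of $(I-ZC)^{-1}$ thus has modulus at most $2e^{48a_m}$, and its norm is at most $2ne^{48a_m}$. Since $(I-CZ)^\top=I+ZC$, the same holds for $(I-CZ)^{-1}$. ∎

### 4.3 Proof of Theorem 3

The upper bound follows from Lemma 5 and Theorem 10.

For the lower bound, choose an absolute $C_2$ with $2+\log(2m^2)+48a_m\le C_2a_m$ for all $m\ge2$. Call $m\ge2$ admissible if $m^2\le n$ and $C_2a_m\le\ell$. Padding $W_m$ with zero rows and columns changes neither $\nu$ nor $\Gamma$. So Theorem 11 gives $\kappa(n,G)\ge a_m$ for admissible $m$.

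For the largest admissible $m$, either $(m+1)^2>n$ or $\ell<C_2a_{m+1}\le2C_2a_m$. In the first case $a_m$ is at least a constant multiple of $\sqrt{n/\log n}$, and in the second it is at least a constant multiple of $\ell$. If no $m$ is admissible, the minimum in the lower bound is at most an absolute constant. Then $W=I/2$, with $\Gamma=2$ and $\nu=1/2$, suffices. ∎

### 4.4 Constant vs. polynomial multipliers

The standard way to strengthen (2) is to let the multipliers depend on the signal and to multiply constraints (Parrilo, 2000). With $q_j$ from (3), a *certificate of order $k$ at level $\gamma$* is an inequality
$$\sum_{S\subseteq\{1,\dots,n\},\ |S|\le k}p_S(x)\prod_{j\in S}q_j(x)<0\qquad\forall x\ne0,\tag{15}$$
where each $p_S$ is a nonnegative polynomial in $(\operatorname{Re}x,\operatorname{Im}x)$ of degree at most $2k-2|S|$. It implies $\mu(W)<\gamma$. The LMI (2) is a certificate of order one, and sum-of-squares multipliers are a special case of (15).

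**Theorem 12.** *Every certificate of order $k$ at level $\gamma>0$ has $\gamma>\nu(W)/\sqrt{6k^3}$. Hence certifying $W_m$ at a bounded level requires order $k=\Omega((n/\log n)^{1/3})$.*

**Proof.** Assume $\nu=\nu(W)>0$, and let $x=X\xi$ as in Lemma 5. Let $p\ge0$ be a polynomial in $(\operatorname{Re}\xi,\operatorname{Im}\xi)$ of degree at most $2k-2$, and let $a$ be a complex linear form in $\xi$ with $\mathbb E|a|^2=1$. The variable $|a|^2$ has density $e^{-t}$, and $\mathbb E[p\mid|a|^2=t]$ is a polynomial of degree at most $k-1$ that is nonnegative for $t\ge0$.

The $k$-point Gauss–Laguerre rule has positive weights and is exact up to degree $2k-1$. Its nodes lie in $[1/k,4k]$: their reciprocals sum to $k$, and Gershgorin's theorem for the Jacobi matrix gives the upper bound. Therefore
$$k^{-1}\,\mathbb Ep\le\mathbb E[p|a|^2]\le4k\,\mathbb Ep.$$
Summing over the coordinates of a block and using Lemma 4, we obtain
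$$\mathbb E[p\|x_j\|^2]\le\frac{4k^2}{\nu^2}\,\mathbb E[p\|(Wx)_j\|^2].$$
Expand the products in (15) and apply this inequality one factor at a time. With $\theta=4k^2\gamma^2/\nu^2$, this gives
$$\mathbb E\Big[p_S\prod_{j\in S}q_j\Big]\ge\big(2-(1+\theta)^k\big)\,\mathbb E\Big[p_S\prod_{j\in S}\|(Wx)_j\|^2\Big].$$
If $\gamma\le\nu/\sqrt{6k^3}$, then $(1+\theta)^k\le e^{2/3}<2$. The left side of (15) then has nonnegative expectation, although $x\ne0$ almost surely. This is a contradiction. ∎

## 5 Consequences and Examples

### 5.1 Certified Lipschitz bounds

The dissipation inequality
$$\begin{bmatrix}W&I\end{bmatrix}^*(\Lambda+I)\begin{bmatrix}W&I\end{bmatrix}\preceq\begin{bmatrix}\gamma^2\Lambda&0\\0&\rho^2I\end{bmatrix},\qquad\Lambda=[\lambda]\succ0,\tag{16}$$
certifies that (1) is $\rho$-Lipschitz for all $(1/\gamma)$-Lipschitz activations. Theorem 10 provides a converse.

**Corollary 13.** *If (1) is well posed and $G$-Lipschitz for all $1$-Lipschitz activations, then (16) is feasible with $\gamma=O(\ell\log\ell)$ and $\rho=2\gamma G$, where $\ell=2+\log G$.*

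**Proof.** Add one block of size $d$, and set
$$\widehat W=\begin{bmatrix}W&I/(2G)\\W&I/(2G)\end{bmatrix}.$$
Suppose $(I-\widehat W\widehat\Delta)(v,y)=b$ for a block-diagonal contraction $\widehat\Delta$. The first row gives $\|v\|\le\|y\|/2+G\|b\|$. The difference of the rows gives $\|y\|\le\|v\|+2\|b\|$. Hence $\Gamma(\widehat W)\le4G+6\le10G$. By Theorem 10, (2) holds for $\widehat W$ with $\gamma=O(\ell\log\ell)$. Normalizing the last multiplier to one and rescaling the last input by $2G$ yields (16). ∎

### 5.2 Perturbed weights

Large gaps disappear when the weights themselves are slightly uncertain.

**Corollary 14.** *Let $0<\epsilon\le1$ and $\ell=2+\log(2/\epsilon)$. For every $W$ there is $P$ with $\|P\|\le\epsilon\|W\|$ and*
$$\nu(W)\le2C_0\,\ell\log\ell\cdot\mu(W+P).$$

**Proof.** We may assume $\nu(W)>0$ and scale $W$ so that $\nu(W)=2C_0\ell\log\ell$. Theorem 10 forces $\Gamma(W)>2/\epsilon$. So there are $\Delta\in\mathcal B$ and a unit vector $v$ such that $u=v-W\Delta v$ has norm at most $\epsilon/2$. Then $\|W\|\|\Delta v\|\ge1/2$, and $P=u(\Delta v)^*/\|\Delta v\|^2$ has norm at most $\epsilon\|W\|$. Since $(W+P)\Delta v=v$, we have $\mu(W+P)\ge1$. ∎

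### 5.3 Real kernels

The gap also occurs with real data. Consider the 1-D convolution with $n=m^2$ real channels and kernel
$$K[t]=2^{1-r}\binom rt\operatorname{Re}(\mathrm i^tW_m),\qquad t=0,\dots,r.$$
Its frequency response is
$$H(\omega)=\beta_+^rW_m+\beta_-^r\overline{W_m},\qquad\beta_\pm=\tfrac12(1\pm\mathrm ie^{-\mathrm i\omega}).$$
Write $\Gamma=\Gamma(W_m)$ and take $r=\lceil2\log_2(2\Gamma^2)\rceil=O(m)$. Since $|\beta_+|^2+|\beta_-|^2=1$ and $\|W_m\|\le\Gamma$, at each frequency one summand has norm at most $1/(2\Gamma)$. The other has worst-case resolvent norm at most $\Gamma$. A Neumann series gives $\Gamma(H(\omega))\le2\Gamma$ for all $\omega$.

Thus $\mu(H(\omega))<1$ at every frequency, and the layer is stable in feedback with every causal depthwise convolution of gain at most one. However, $H(\pi/2)=W_m$. Even frequency-dependent diagonal multipliers therefore certify only gains below $1/a_m=O(\sqrt{\log n/n})$.

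## 6 Conclusion

For complex blocks, the worst-case conservatism of diagonal multipliers is $n^{1/2-o(1)}$ in the number of blocks and $(\log G)^{1+o(1)}$ in the true Lipschitz constant. One convolutional layer attains both exponents. We have not closed the remaining factors $\sqrt{\log n}$ and $\log\log G$. The upper bounds assume robustness to all complex block contractions. They do not cover repeated blocks, or networks known to be well posed only for real scalar activations. Whether Theorem 10 has an analogue for real weights and real scalar slopes remains open.
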